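\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eat}{\eta_{\mathrm{AT}}}
\newcommand{\ers}{e_{\mathrm{RS}}}

\title{Mixed strategies and marginal stability\\ in the ground states of the minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent
{\small \textbf{Abstract -}
We study the global minima of the hamiltonian of the two-strategy minority game with $N$ agents, $\alpha N$ information patterns and market impact correction $0<\eta<1$. The one-step replica symmetry breaking solution of De Martino and Marsili has two regimes in which all agents play pure strategies. We prove that the model has no such regime. With probability tending to one, the fraction of agents who mix lies between $c(\alpha)f_*$ and $f_*+o(1)$, where $f_*=\alpha(1-\sqrt\eta)^2$ and $c(\alpha)>0$. For $\alpha>\alpha_c\simeq0.3374$ the fraction converges to $f_*$ itself in a strip, of non-explicit width, on the unstable side of the de Almeida-Thouless line. In that strip the ground states are thus marginally stable.}

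\section{Introduction}

In the minority game \cite{cz}, $N$ agents repeatedly take one of two sides and are rewarded for being on the less crowded one. Before acting they see one of $P=\alpha N$ public signals. Each agent owns two random rules, called strategies, for turning a signal into an action. In the long run an agent may settle on one strategy or go on mixing the two. How many agents mix depends on a parameter $\eta$, which measures how much of their own effect on the outcome they allow for. Stationary states are described by the minima of a random quadratic function $H_\eta$ on a hypercube \cite{cmz,mcz}. It is convex at $\eta=0$, while at $\eta=1$ it is minimized by a Nash equilibrium in pure strategies.

De Martino and Marsili \cite{dm} studied the ground states of $H_\eta$ between these limits. They found a phase with replica symmetry breaking (RSB) and solved it in the one-step approximation (1RSB). That solution has three regimes. Below a line $\alpha_1(\eta)$ lie two of them, in which all agents play pure strategies and nothing depends on $\eta$. In one of the two, $\alpha<0.09\ldots$, the energy per agent vanishes. The authors expected further steps of RSB to be needed, which leaves open how much of this picture belongs to the model itself.

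Heimel and De Martino \cite{hd} later corrected the position of the de Almeida-Thouless (AT) line, and computed the fraction of mixing agents on its stable side from the dynamics. On the rigorous side, Vilucchio et al.\ \cite{vil} prove replica-symmetric formulas for a class of non-convex Gaussian problems, assuming the AT stability condition. Chen and Mourrat \cite{cm} derive self-consistent equations for non-convex spin glasses, and free energy formulas are now known for the Hopfield model and the Ising perceptron \cite{hop,perc}. Marginal stability is a familiar prediction for glassy phases \cite{mw,fu}, with proofs for certain spherical models \cite{sellke} and for the Sherrington-Kirkpatrick model \cite{lop}. We know of no earlier rigorous lower bound on the number of mixing agents in the RSB phase of the minority game.

Here we prove such a bound in the whole phase diagram. It has the right order in $1-\eta$, and it rules out both pure regimes. We begin with an upper bound, which comes from the Hessian. We then derive cavity equations and a stability condition, with no assumption on the number of RSB steps. At zero temperature they leave three possibilities: marginal stability, replica symmetry, or a last RSB step of finite size. Two variance inequalities control that last step. The first gives the general lower bound. The second gives the exact value near the AT line.

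\section{The model}

\subsection{Basic definitions}

Let $P/N\to\alpha\in(0,\infty)$. The actions $a_{i,\pm}^\mu=\omega_i^\mu\pm\xi_i^\mu$, for $i\le N$ and $\mu\le P$, are independent uniform signs. Agent $i$ uses a strategy $s_i=\pm1$ with mean $\phi_i\in[-1,1]$, independently of the others. The total bid is $A^\mu=\sum_ia^\mu_{i,s_i}$. With brackets for the average over the $s_i$ and a bar for the average over $\mu$, the hamiltonian of Ref.~\cite{dm} interpolates linearly between $H_0=\overline{\la A^\mu\ra^2}$ and $H_1=\overline{\la(A^\mu)^2\ra}$. Put
\[
G_{\mu i}=\sqrt{2/P}\,\xi_i^\mu,\qquad b_\mu=\sqrt{2/P}\sum_i\omega_i^\mu,\qquad d_i=\sum_\mu G_{\mu i}^2 .
\]
Then
\begin{equation}
H_\eta(\phi)=\frac12|G\phi+b|^2+\frac\eta2\sum_id_i(1-\phi_i^2).
\end{equation}
A \emph{ground state} is a global minimum of $H_\eta$ on $[-1,1]^N$. The fraction of mixing agents and the self-overlap are
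\[
f(\phi)=\frac1N\#\{i:|\phi_i|<1\},\qquad Q(\phi)=\frac{|\phi|^2}{N}.
\]
We write w.h.p.\ for ``with probability tending to one as $N\to\infty$ at fixed $\alpha$ and $\eta$''. The positive constants $c,K$ may depend on $\alpha$, but not on $\eta$. W.h.p.\ we have $\max_i|d_i-1|=o(1)$, $\|G\|\le K$ and $|b|\le K\sqrt N$. Throughout, $g$ is a standard Gaussian variable and $\cl(h)=\max(-1,\min(1,h))$.

\subsection{Results}

Set
\[
f_*=\alpha(1-\sqrt\eta)^2 .
\]

\begin{theorem}\label{t1}
For every $\alpha>0$ there is $c(\alpha)>0$ such that, for every $0<\eta<1$, w.h.p.\ all ground states satisfy
\[
c(\alpha)f_*\le f(\phi)\le f_*+o(1).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\alpha>0$ and $\kappa=1-\eta\in(0,1)$. W.h.p.\ all ground states of $H_\eta$ satisfy
\[
\frac{c\,\kappa^2}{\sqrt{\log(2/\kappa)}}\le1-Q(\phi)\le\alpha\kappa^2,\qquad
\frac{c\,\kappa^3}{\sqrt{\log(2/\kappa)}}\le\frac{\min H_1-\min H_\eta}{N}\le\alpha\kappa^3 .
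\]
\end{corollary}

So $Q$ stays away from $1$, and the energy stays below that of the best Nash equilibrium, at every $\eta\in(0,1)$. Since $H_\eta/N\ge\eta(1-Q)/2-o(1)$, there is no zero-energy regime either.

Let $\alpha_c=0.3374\ldots$ be the critical point of the standard game; its definition is recalled in Section \ref{sat}. The AT line of Ref.~\cite{hd} is the curve $f_*=\alpha_c$, that is,
\[
\eta=\eat(\alpha)=\big(1-\sqrt{\alpha_c/\alpha}\big)^2,\qquad \alpha>\alpha_c .
\]
The replica-symmetric solution is unstable on the side $f_*<\alpha_c$.

\begin{theorem}\label{t2}
For every $\bar\alpha>\alpha_c$ there is $\delta\in(0,\alpha_c)$ with the following property. If $\alpha\ge\bar\alpha$, $0<\eta<1$ and $\alpha_c-\delta<f_*\le\alpha_c$, then w.h.p.\ all ground states satisfy
\[
f(\phi)=\alpha(1-\sqrt\eta)^2+o(1).
\]
\end{theorem}

As we show next, $f_*$ is the largest fraction compatible with a non-negative Hessian. This is the sense in which Theorem \ref{t2} states marginal stability.

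\section{Cavity approach}

\subsection{The stability bound}\label{supper}

The upper bound in Theorem \ref{t1} is the usual linear stability argument (compare the end of Ref.~\cite{hd}), made uniform in the set of mixing agents. It holds at every local minimum.

We may assume $f_*<1$. Take $f_*<f'<\min(1,\alpha)$ and $1-\sqrt{f'/\alpha}<\theta<\sqrt\eta$. For a fixed set $S$ of $\lceil f'N\rceil$ agents, let $s_j$ be the singular values of the corresponding columns $G_S$. By the Marchenko-Pastur law,
\[
\sum_j(\theta-s_j)_+=\sum_j(s_j-\theta)_+-\sum_js_j+\theta|S|
\]
has mean of order $N$. Both sums on the right are convex, $\sqrt N$-Lipschitz functions of independent entries bounded by $\sqrt{2/P}$. By Talagrand's inequality, used as in Ref.~\cite{gz}, the probability that the left side vanishes is exponentially small in $N^2$. Hence w.h.p.\ every such $G_S$ has a singular value below $\theta$. If all agents in $S$ were mixing at a local minimum, $G_S^TG_S-\eta\,\mathrm{diag}(d_i)$ would be positive semidefinite, a contradiction. Thus $f(\phi)<f'$.

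\subsection{Gaussian disorder}

For a Lipschitz function $U$ on $[-1,1]$, let
\[
e_N(U)=\frac1N\min_\phi\Big[\frac12|G\phi+b|^2+\sum_iU(\phi_i)\Big].
\]
With $U_\eta(\phi)=\eta(1-\phi^2)/2$, the bracket is $H_\eta+o(N)$ uniformly in $\phi$. The \emph{Gaussian model} has independent entries $G_{\mu i}\sim\mathcal N(0,1/P)$ and $b_\mu\sim\mathcal N(0,N/P)$.

\begin{lemma}\label{univ}
Every sequence of sizes $N\to\infty$ has a subsequence along which, for all Lipschitz $U$, $e_N(U)$ converges in probability to a constant $e(U)$. This constant is the same for the game and for the Gaussian model.
\end{lemma}

\begin{proof}
Let $Z$ be the partition function on $[-1,1]^N$ at inverse temperature $\beta\ge2$. Integrating over a box of side $1/\beta$ at a minimum shows that w.h.p.
\[
|e_N(U)+(\beta N)^{-1}\log Z|\le K\log\beta/\beta,
\]
where $K$ also depends on the Lipschitz constant of $U$. It is therefore enough to treat $\log Z$.

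Put $r=G\phi+b$. From now on $\la\cdot\ra$ is the Gibbs average; let $\la\cdot\ra_-$ be the one without pattern $\mu$. The factor $e^{-\beta r_\mu^2/2}$ decreases in $|r_\mu|$, so
\begin{equation}\label{mom}
\la|r_\mu|^j\ra\le\la|r_\mu|^j\ra_-\qquad(j\ge1).
\end{equation}
The right side has bounded expectation. Removing the pattern changes $\log Z$ by at most $\beta\la r_\mu^2\ra_-/2$. The Efron-Stein inequality then gives $\Var\log Z=O(N)$.

The pairs $(\xi_i^\mu,\omega_i^\mu)$ are independent and centred, with covariance $\frac12\mathrm{Id}$. Following Lindeberg, replace them one at a time by Gaussian pairs. The third derivatives of $\log Z$ in one pair are $O(P^{-3/2}\la1+|r_\mu|^3\ra)$. By Eq.~(\ref{mom}), the total change of $\E\log Z$ is $O(\sqrt N)$. A diagonal argument finishes the proof, since $e_N$ is $1$-Lipschitz in $U$ for the uniform norm.
\end{proof}

It suffices to prove the theorems along such a subsequence, with constants that do not depend on it. We fix one and write $e(\eta)=e(U_\eta)$.

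We need two a priori bounds. For a law $\rho$ on $[-1,1]$, let $Q$ be its second moment. Let $\mathcal M(\rho)$ be the maximum of $\E[\phi g]$ over couplings of $\phi\sim\rho$ with $g$. This functional is concave and weakly continuous. In the Gaussian model, w.h.p.\ and uniformly in $\phi$, the number $T=|G\phi+b|^2/P$ and the empirical law $\rho$ of the $\phi_i$ satisfy, up to $o(1)$,
\begin{equation}\label{apriori}
T+1-Q\ge c_0,\qquad \sqrt{\alpha T}\ge\sqrt{1+Q}-\mathcal M(\rho)/\sqrt\alpha ,
\end{equation}
with $c_0=c_0(\alpha)>0$. For the first bound, a given corner of the cube has $T\le\epsilon$ with probability at most $(K\epsilon)^{P/2}$. For small $\epsilon$ a union bound covers all corners, and every $\phi$ lies within $\sqrt{N(1-Q)}$ of a corner. The second bound is Gordon's min-max inequality \cite{gordon,toh}, applied to the matrix $(G,b/\sqrt N)$ and the vectors $(\phi,\sqrt N)$.

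\subsection{Equations at positive temperature}

Let $U$ be smooth and even, let $\beta\ge2$, and put
\begin{equation}\label{Psi}
\Psi(x)=\frac1\beta\log\int_{-1}^1e^{\beta[x\phi-\phi^2/2-U(\phi)]}d\phi .
\end{equation}
Given $T>0$ and a probability measure $\zeta$ on $[0,T]$, set $\gamma(t)=\beta\zeta([0,t])$. Consider Parisi's equation and its diffusion,
\begin{equation}\label{pde}
\begin{gathered}
\partial_t\Phi+\tfrac12(\Phi''+\gamma\,\Phi'^2)=0,\qquad\Phi(T,\cdot)=\Psi,\\
dX_t=\gamma(t)\Phi'(t,X_t)\,dt+dB_t,\qquad X_0=0,
\end{gathered}
\end{equation}
where primes on $\Phi$ are $x$-derivatives. The function $\Phi(t,\cdot)$ is even, convex and $1$-Lipschitz. Define
\[
\chi_t=\Phi''(t,X_t),\qquad\Gamma(t)=\E\,\Phi'(t,X_t)^2,\qquad\ell(t)=1-\int_t^T\gamma,
\]
\[
D(t)=\alpha\int_0^t\ell^{-2}-1-\Gamma(t).
\]
By It\^o's formula $\Phi'(t,X_t)$ is a martingale, and
\begin{equation}\label{ito}
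\frac{d\Gamma}{dt}=\E\chi_t^2,\qquad\frac{d}{dt}\E\chi_t=-\gamma\,\E\chi_t^2 .
\end{equation}
Let $\rho$ be the law of a spin which, given $X_T=x$, has density proportional to the integrand in Eq.~(\ref{Psi}). Let $Q$ be its second moment.

\begin{proposition}\label{cav}
One can choose $T$ and $\zeta$ so that $\ell>0$, $1+Q=\alpha\int_0^T\ell^{-2}$, and for all $t\in\supp\zeta$
\begin{equation}\label{sc}
D(t)=0,\qquad\E\chi_t=\alpha\Big(\frac1{\ell(t)}-1\Big),\qquad\E\chi_t^2\le\frac{\alpha}{\ell(t)^2}.
\end{equation}
The pair $(T,\rho)$ satisfies Eq.~(\ref{apriori}). For every Lipschitz $\tilde U$,
\begin{equation}\label{en}
\frac{\alpha T}2+\int\tilde Ud\rho\ge e(\tilde U),\qquad
\frac{\alpha T}2+\int Ud\rho\le e(U)+K\frac{\log\beta}\beta ,
\end{equation}
where $K$ depends only on $\alpha$ and the Lipschitz constant of $U$.
\end{proposition}

The proof is in Appendix \ref{acav}. The measure $\zeta$ is the law of the overlap between the bids of two replicas. The inequality in Eq.~(\ref{sc}) is the AT condition at each level of RSB.

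\subsection{The zero temperature limit}

Put $\psi_a(x)=\max_{|\phi|\le1}(x\phi-a\phi^2/2)$. For $a>0$ its derivative is $\cl(x/a)$. One RSB step is described, in rescaled variables, by two numbers $k,s>0$ and the probability density
\begin{equation}\label{nu}
\nu_x(h)=\frac1{Z(x)\sqrt{2\pi s}}\exp\frac{k\psi_1(h)-(h-x)^2/2}{s}.
\end{equation}
We attach to it the three functions
\[
p(x)=\nu_x(|h|<1),\qquad V(x)=\frac{\Var_{\nu_x}\cl(h)}s,\qquad C(x)=\frac d{dx}\E_{\nu_x}\cl(h).
\]
Shifting $h$ by $x$ before differentiating gives $C=p+kV$. We call a random variable \emph{admissible} if it has a density $Z(x)w(x)$ with $w$ even and non-increasing on $[0,\infty)$.

Let $F(l)=\alpha(1-l)(l-\eta)/l$. This function is strictly decreasing on $[\sqrt\eta,1]$, and
\begin{equation}\label{F}
f_*-F(l)=\alpha(l-\sqrt\eta)^2/l .
\end{equation}

\begin{proposition}\label{zero}
Let $0<\eta<1$. Suppose that, with probability bounded away from zero, some ground state has $f(\phi)\le f_0$. Then there is a pair $(T,\rho)$ satisfying Eq.~(\ref{apriori}), with
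\begin{equation}\label{e0}
f:=\rho\big((-1,1)\big)\le f_0,\qquad 2e(\eta)=\alpha T+\eta(1-Q).
\end{equation}
If $T>0$, there is also $l\in[\sqrt\eta,1]$ with $f=F(l)$ and $\alpha T\le(1+Q)l^2$. Writing $a=l-\eta$ and $\hat f=\alpha a^2/l^2$, at least one of the following then holds.
\begin{itemize}
\item[(M)] $l=\sqrt\eta$, so that $f=f_*$.
\item[(S)] $\rho$ is the law of $\cl(\sqrt Tg/a)$, and $\alpha T=(1+Q)l^2$.
\item[(J)] There are $0<\tau\le T$, $0<l_0<l$ and a random variable $Y$ such that, for $k=(l-l_0)/a$, $s=\tau/a^2$ and $\lambda=l_0/l$,
\begin{gather}
\E p(Y)=f,\qquad\lambda\,\E V(Y)=\hat f,\qquad\lambda^2\,\E C(Y)^2\le\hat f,\label{J1}\\
\frac{\alpha(T-\tau)}{l_0^2}+\frac{\alpha\tau}{l_0l}\le1+Q.\label{J2}
\end{gather}
If $\tau<T$, then $Y$ is admissible.
\end{itemize}
\end{proposition}

Note that $l\ge\sqrt\eta$ implies
\begin{equation}\label{order}
f\le f_*\le\hat f,
\end{equation}
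and that either equality implies (M).

\begin{proof}
\emph{Selecting the ground state.} Take smooth even functions $\varphi_n\ge0$ increasing to the indicator of $(-1,1)$. Choose $\delta_n>0$ with $\|\delta_n\varphi_n\|_{C^2}\le1/n$, and put $U_n=U_\eta+\delta_n\varphi_n$. The hypothesis and Lemma \ref{univ} give $e(U_n)\le e(\eta)+\delta_nf_0$.

Apply Proposition \ref{cav} to $U_n$, with $\log\beta_n/\beta_n=o(\delta_n)$. Eq.~(\ref{en}) with $\tilde U=U_\eta$ gives $\int\varphi_nd\rho_n\le f_0+o(1)$. Since $\alpha T_n\le2$, a subsequence of $(T_n,\rho_n)$ converges. Its limit $(T,\rho)$ satisfies Eqs.~(\ref{apriori}) and (\ref{e0}). From here on we assume $T>0$ and pass freely to further subsequences.

\emph{Three estimates uniform in $n$.} First, $|X_t-B_t|\le1$, because $\int\gamma<1$. The density $\pi_t$ of $X_t$ obeys
\[
\frac d{dt}\|\pi_t\|_2^2=-\|\pi_t'\|_2^2-\gamma\int\Phi''\pi_t^2\le-\|\pi_t'\|_2^2 ,
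\]
so Nash's inequality gives $\|\pi_t\|_2^2\le K/\sqrt t$.

Second, let $\eta_n=\eta+1/n$. The Brascamp-Lieb inequality gives $\Psi''\le1/(1-\eta_n)$. The function $1/(\ell_n(t)-\eta_n)$ solves the equation satisfied by $\Phi''$. By comparison,
\begin{equation}\label{bl}
\Phi_n''(t,\cdot)\le\frac1{\ell_n(t)-\eta_n}\qquad\text{whenever }\ell_n(t)>\eta_n .
\end{equation}

Third, we use the control representation \cite{ac2}
\[
\Phi(t,x)=\sup_v\E\Big[\Psi\Big(x+\int_t^T\gamma v+B_T-B_t\Big)-\frac12\int_t^T\gamma v^2\Big],
\]
with $v$ adapted. Dropping the noise shows that $\Phi(t,x)$ is within $\sqrt{T-t}$ of $\sup_{|v|\le1}[\Psi(x+(1-\ell(t))v)-(1-\ell(t))v^2/2]$.

\emph{Support points near the top.} Let $t_n\in\supp\zeta_n$ be any points with $t_n\to T$ and $\ell_n(t_n)\to l$. Put $a=l-\eta$. From $D(t_n)=0$ we get $\alpha T\le2l^2$, so $l>0$. By the third estimate, $\Phi_n(t_n,\cdot)\to\psi_a-\eta/2$ locally uniformly. Hence $\Phi_n''(t_n,\cdot)$, which has integral at most $2$, converges weakly to $\psi_a''$, which has mass $2$.

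Suppose $a\le0$. Then $\psi_a''$ is a point mass at $0$, and the density bound gives $\chi_{t_n}\to0$ in probability. By Eq.~(\ref{sc}), $\chi_{t_n}$ is bounded in $L^2$. So $\E\chi_{t_n}\to0$ and $l=1$, which contradicts $l\le\eta$.

Thus $a>0$. Eq.~(\ref{bl}) now shows that $\Phi_n''(t_n,\cdot)\to a^{-1}\mathbf 1_{(-a,a)}$ boundedly and in $L^1$. Therefore
\[
\E\chi_{t_n}^j=a^{-j}\,\Prob(|X_{t_n}|<a)+o(1),\qquad j=1,2 .
\]
Eq.~(\ref{sc}) gives $\Prob(|X_{t_n}|<a)\to F(l)$ and $F(l)\le\alpha a^2/l^2$. The latter inequality is equivalent to $l\ge\sqrt\eta$.

\emph{The top of the support.} From now on $t_n=\max\supp\zeta_n$. Since $\beta_n(T_n-t_n)<1$, the previous step applies and defines $l$. The mean square distance between the spin and $\Phi_n'(t_n,X_{t_n})$ is
\[
Q_n-\Gamma_n(t_n)=\alpha\int_{t_n}^{T_n}\ell_n^{-2}\to0 .
\]
So $\rho$ is the law of $\cl(X/a)$, where $X$ is the limit in law of $X_{t_n}$ and has a density. This gives $f=F(l)$. It also gives
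\begin{equation}\label{sum}
1+Q=\lim\alpha\int_0^{t_n}\ell_n^{-2}\ge\alpha T/l^2 .
\end{equation}

\emph{The last gap.} Let $t_n'$ be the supremum of $\supp\zeta_n\cap[0,t_n)$, or $0$ if this set is empty. Let $t_n-t_n'\to\tau$ and $\ell_n(t_n')\to l_0\le l$.

Suppose $\tau=0$. Then the $t_n'$ are support points tending to $T$, so $l_0\ge\sqrt\eta$. By Eqs.~(\ref{ito}) and (\ref{bl}), $(\ell_n(t)-\eta_n)\E\chi_t$ is non-decreasing on $[t_n',t_n]$. Its end values tend to $F(l_0)$ and $F(l)$. As $F$ is strictly decreasing, $l_0=l$. Next, $dD/dt$ vanishes somewhere in $[t_n',t_n]$. This is Rolle's theorem if $t_n'<t_n$; otherwise zeros of $D$ accumulate at $t_n$. At such a point
\[
\alpha/\ell_n^2=\E\chi^2\le\E\chi/(\ell_n-\eta_n).
\]
In the limit $\hat f\le f$, which gives (M).

Suppose $\tau>0$. On $(t_n',t_n)$ the function $\gamma_n$ is a constant $m_n$, and $m_n\to m=(l-l_0)/\tau$. If $m=0$, then $\gamma_n\to0$ uniformly on $[0,t_n)$. In that case $X$ has the law of $\sqrt Tg$ and Eq.~(\ref{sum}) is an equality, which is (S).

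If $m>0$, then $t_n'\in\supp\zeta_n$. By the Cole-Hopf formula, the transition density across the gap is proportional to
\[
\exp\Big[m_n\Phi_n(t_n,h)-\frac{(h-x)^2}{2(t_n-t_n')}\Big].
\]
With $x$ and $h$ measured in units of $a$, it converges to $\nu_x$, and $a\Phi_n''(t_n',ax)\to C(x)$ locally uniformly. Let $Y$ be the limit in law of $X_{t_n'}/a$, so that $\E p(Y)=f$. Since $D$ vanishes at both ends,
\[
s\,\E V(Y)=\lim\big[\Gamma_n(t_n)-\Gamma_n(t_n')\big]=\lim\alpha\int_{t_n'}^{t_n}\ell_n^{-2}=\frac{\alpha\tau}{l_0l}.
\]
In particular $l_0>0$. The inequality in Eq.~(\ref{sc}) at $t_n'$ and Fatou's lemma complete Eq.~(\ref{J1}). Splitting the integral in Eq.~(\ref{sum}) at $t_n'$ gives Eq.~(\ref{J2}).

It remains to check admissibility. For a step function $\gamma$, the function $\pi_te^{-\gamma(t)\Phi(t,\cdot)}$ evolves by the heat equation between jumps. At a jump it is multiplied by $e^{-\Delta\gamma\,\Phi}$. It is therefore even and log-concave, hence non-increasing on $[0,\infty)$. By approximation, $\pi_{t_n'}e^{-m_n\Phi_n(t_n',\cdot)}$ is even and non-increasing on $[0,\infty)$. If $\tau<T$, the densities $\pi_{t_n'}$ are bounded in $L^2$, and the property passes to their weak limit.
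\end{proof}

\subsection{The number of mixing agents}

Case (J) is controlled by the following two inequalities, proved in Appendix \ref{avar}.

\begin{lemma}\label{LA}
For all $k,s>0$ one has $V\le2e^{k^2/s}p$ pointwise. Moreover, for each $\epsilon>0$ there is $K_\epsilon$ such that, for all $k,s>0$ and all admissible $Y$,
\[
\E V(Y)\le K_\epsilon\,\E p(Y)+\epsilon\,\E C(Y)^2 .
\]
\end{lemma}

\begin{lemma}\label{LB}
If $k\le1/20$ and $0<\lambda\le1$, then $2\lambda V\le p+\lambda^2C^2$ pointwise, for every $s>0$.
\end{lemma}

Lemma \ref{LB} and Eq.~(\ref{J1}) give $2\hat f\le f+\hat f$. By Eq.~(\ref{order}),
\begin{equation}\label{smallk}
\text{(J) with $k\le1/20$ implies (M).}
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Only the lower bound is left. It is enough to show that $f\ge cf_*$ in Proposition \ref{zero}, since its hypothesis then fails along every subsequence for $f_0=cf_*/2$. Recall that $f_*\le\alpha$.

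If $T<c_0/2$, Eq.~(\ref{apriori}) gives $f\ge1-Q\ge c_0/2$, and we are done. So let $T\ge c_0/2$. In case (M) there is nothing to prove. In case (S) we have $a^2/T=\hat f/(1+Q)\ge f_*/2$, whence
\[
f\ge\Prob(g^2<f_*/2)\ge cf_* .
\]
In case (J) with $\tau\ge T/2$, we have $k^2/s=(l-l_0)^2/\tau\le4/c_0$. The first part of Lemma \ref{LA} gives
\[
f_*\le\hat f\le\E V(Y)\le2e^{4/c_0}f .
\]
In case (J) with $\tau<T/2$, Eq.~(\ref{J2}) gives $\lambda^2\ge l_0^2\ge\alpha c_0/8$. Apply the second part of Lemma \ref{LA} with $\epsilon=\frac12\sqrt{\alpha c_0/8}\le\lambda/2$. Then
\[
\hat f/\lambda\le K_\epsilon f+\hat f/(2\lambda),
\]
so $f\ge\hat f/(2K_\epsilon)\ge f_*/(2K_\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Evaluating $H_1$ at a ground state $\phi$ of $H_\eta$ gives
\[
\frac{\min H_1-\min H_\eta}N\le\frac\kappa2\big(1-Q(\phi)\big)+o(1).
\]
Also $1-Q(\phi)\le f(\phi)$ and $f_*<\alpha\kappa^2$. So only the lower bound on the energy difference needs proof.

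Let $\phi'$ be a ground state at $\eta'=1-\kappa/2$. By Theorem \ref{t1} it has a set $S$ of $\lfloor c\kappa^2N\rfloor$ mixing agents. Put $L=\sqrt{\log(2/\kappa)}$. For a fixed set, $\|G_S\|\le1+K\sqrt{|S|/P}+u/\sqrt P$ with probability at least $1-2e^{-cu^2}$ \cite[Theorem 5.39]{ver}. A union bound gives, w.h.p., $\|G_S\|^2\le1+K\kappa L$ for all sets of this size.

Multiply the coordinates of $\phi'$ in $S$ by $1-t$, with $0<t\le1$. The gradient of $H_{\eta'}$ vanishes in these coordinates, so $H_{\eta'}$ rises by at most $K\kappa Lt^2|S|$. At the new point, $H_{\eta'}-H_\eta\ge\kappa t|S|/5$. The choice $t=1/(10KL)$ gives
\[
\min H_\eta\le\min H_{\eta'}-c\kappa^3N/L .
\]
Finally, $H_{\eta'}\le H_1$.
\end{proof}

\subsection{Beyond the de Almeida-Thouless line}\label{sat}

To use Eq.~(\ref{smallk}) we need the energy on the AT line. We first collect some facts about the replica-symmetric solution.

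For $0\le z\le\infty$ let $\rho_z$ be the law of $\cl(g/z)$, read as a limit at the endpoints. Its second moment $Q_z$ decreases from $1$ to $0$. Its mass in $(-1,1)$ is $f_z=\Prob(|g|<z)$. Maximizing $g\phi-z\phi^2/2$ pointwise shows that $\rho_z$ is the only maximizer of $\mathcal M$ among laws with second moment $Q_z$. Along this family $\mathcal M=f_z/z$ and $d\mathcal M/dQ=z/2$. Put
\[
y_z=z\sqrt{1+Q_z},\qquad x_z=f_z/y_z=\mathcal M(\rho_z)/\sqrt{1+Q_z}.
\]
The function $y_z$ is increasing. The function $z(1+Q_z)-\mathcal M(\rho_z)$ is negative at $0$ and has derivative $2-f_z\ge1$, so it has a single zero $z_c$. Its sign is that of $y_z-x_z$ and also that of $-dx_z/dz$. The critical point is $\alpha_c=f_{z_c}$, so that $x_{z_c}=y_{z_c}=\sqrt{\alpha_c}$. It follows that, for every law $\rho$,
\begin{equation}\label{max}
\mathcal M(\rho)/\sqrt{1+Q}\le\sqrt{\alpha_c},\qquad\text{with equality only for }\rho=\rho_{z_c}.
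\end{equation}

Now let $\alpha>\alpha_c$, and define
\[
\mathcal E_\eta(\rho)=\frac12\Big(\sqrt{1+Q}-\frac{\mathcal M(\rho)}{\sqrt\alpha}\Big)^2+\frac\eta2(1-Q),\qquad\ers(\eta)=\min_\rho\mathcal E_\eta(\rho).
\]
The expression being squared is positive by Eq.~(\ref{max}). By Eq.~(\ref{apriori}), every pair given by Proposition \ref{zero} therefore has $T>0$ and $\mathcal E_\eta(\rho)\le e(\eta)$. Along the family $\rho_z$,
\[
2\frac{d\mathcal E_\eta}{dQ}=W(z)-\eta,\qquad W(z)=\Big(1-\frac{x_z}{\sqrt\alpha}\Big)\Big(1-\frac{y_z}{\sqrt\alpha}\Big).
\]
For $z<z_c$ we have $W(z)>W(z_c)=\eat$. For $z\ge z_c$ we have $x_z\le y_z$ and $0\le-x_z'<f_zy_z'/y_z^2\le y_z'$. Hence $W$ decreases strictly from $z_c$ until it vanishes, and it is negative afterwards. So for $0\le\eta\le\eat$ the equation $W(z)=\eta$ has a single root $z(\eta)\ge z_c$, and $\rho_{z(\eta)}$ is the only minimizer of $\mathcal E_\eta$. Substituting $z_c$ gives $\ers(\eat)=\eat$.

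In case (S) we have $\rho=\rho_z$ with $z=a/\sqrt T$. The relations $f=F(l)$ and $\alpha T=(1+Q)l^2$ become $1-x_z/\sqrt\alpha=l$ and $1-y_z/\sqrt\alpha=\eta/l$. Thus $W(z)=\eta$, and $l\ge\sqrt\eta$ forces $z\ge z_c$. In other words,
\begin{equation}\label{S}
\text{(S) implies }\ \eta\le\eat,\quad\rho=\rho_{z(\eta)},\quad e(\eta)=\ers(\eta).
\end{equation}

The next lemma is the analogue for the game of the result of Ref.~\cite{vil}. We derive it from Proposition \ref{zero}.

\begin{lemma}\label{rs}
If $\alpha>\alpha_c$ and $0\le\eta\le\eat$, then $e(\eta)=\ers(\eta)$.
\end{lemma}

\begin{proof}
At $\eta=0$ the problem is convex, so Gordon's bound is attained \cite{toh}. Both sides are continuous in $\eta$. It is thus enough to show that equality at some $\eta_0<\eat$ persists slightly to the right of $\eta_0$.

Put $z=z(\eta_0)>z_c$ and $L=1-x_z/\sqrt\alpha$. Then $L>\sqrt{\eta_0}$ and $f_z=\alpha(1-L)(L-\eta_0)/L$. Apply Proposition \ref{zero} with $f_0=1$, and let $\eta\downarrow\eta_0$. Since $\mathcal E_\eta(\rho)\le e(\eta)\to\ers(\eta_0)$, we have $\rho\to\rho_z$. Eq.~(\ref{e0}) then gives $\alpha T/(1+Q)\to L^2$, so $\liminf l\ge L$. Weak convergence gives $\liminf F(l)\ge f_z$, so $\limsup l\le L$.

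Thus $l\to L$, and (M) fails for $\eta$ near $\eta_0$. In case (J), Eq.~(\ref{J2}) gives $l_0l\ge\alpha T/(1+Q)$. Then $l_0\to L$ and $k\to0$, and Eq.~(\ref{smallk}) would give (M). So (S) holds, and Eq.~(\ref{S}) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take any sequence of parameters with $\alpha\ge\bar\alpha$, $f_*\le\alpha_c$ and $f_*\to\alpha_c$. For each term take any output of Proposition \ref{zero}. It is enough to show that eventually $f=f_*$. The hypothesis of that proposition then fails for every $f_0<f_*$, and Section \ref{supper} gives the matching upper bound.

We have $\eta\ge\eat$. Lemma \ref{rs} gives $e(\eta)\le\eat+(\eta-\eat)/2\le\eta$. By Eq.~(\ref{e0}) this says $\alpha T\le\eta(1+Q)$. Together with Eqs.~(\ref{apriori}) and (\ref{max}),
\begin{equation}\label{sand}
\sqrt{\eat}\le1-\frac{\mathcal M(\rho)}{\sqrt{\alpha(1+Q)}}\le\sqrt{\frac{\alpha T}{1+Q}}\le\sqrt\eta .
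\end{equation}
Hence $\mathcal M(\rho)/\sqrt{1+Q}\ge\sqrt{f_*}\to\sqrt{\alpha_c}$. By Eq.~(\ref{max}), $\rho\to\rho_{z_c}$, and so $\liminf f\ge\alpha_c$. Eq.~(\ref{F}) now gives $\sqrt\alpha\,(l-\sqrt\eta)\to0$. Also
\[
\sqrt\alpha\,\big(\sqrt\eta-\sqrt{\eat}\big)=\sqrt{\alpha_c}-\sqrt{f_*}\to0 .
\]
In case (J), Eqs.~(\ref{J2}) and (\ref{sand}) give $l_0\ge\eat/l$, so
\[
l-l_0\le2\big(l-\sqrt{\eat}\big)=o(\alpha^{-1/2}).
\]
On the other hand $a\ge l(1-\sqrt\eta)\ge\sqrt{\eat(\bar\alpha)f_*/\alpha}$. Therefore $k\to0$, and Eq.~(\ref{smallk}) eventually gives (M). In case (S), Eq.~(\ref{S}) forces $\eta=\eat$ and $f=\alpha_c=f_*$. So eventually $f=f_*$ in all three cases.
\end{proof}

\section{Conclusion}

We have shown that a positive fraction of the agents mix in the ground states of $H_\eta$, for every $\alpha>0$ and $0<\eta<1$. At fixed $\alpha$ this fraction is of order $(1-\eta)^2$. The two pure regimes of the 1RSB phase diagram, and the line $\alpha_1(\eta)$ at which $Q$ reaches $1$, are therefore produced by the approximation. Just beyond the AT line we obtained the fraction exactly, without solving for the overlap distribution.

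The lower bounds concern global minima only, and learning may stop at a local one. We have not determined how far the formula $f=\alpha(1-\sqrt\eta)^2$ extends into the RSB phase. In particular we do not know whether it holds for $\eta$ close to $1$ at each fixed $\alpha$. Nor do we know whether the logarithm in Corollary \ref{cor} can be removed.

\appendix

\section{Derivation of the cavity equations}\label{acav}

We prove Proposition \ref{cav}, working in the Gaussian model at fixed $\beta$. The device of adding a weak field indexed by a Ruelle cascade is that of the enriched models of Ref.~\cite{cm}. Here it also yields the stability inequality, which for mixed $p$-spin models is deduced from the Parisi variational principle \cite{ac1}.

\paragraph{The enlarged system.}
Take a Ruelle cascade with weights $v_{\mathfrak a}$ and with a number of levels that grows slowly with $N$. Choose its parameters so that the overlap $u\in[0,1]$ of two sampled leaves is asymptotically uniform. Fix a small $\varepsilon>0$. A configuration is now a pair $(\phi,\mathfrak a)$, and the overlap of two configurations is
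\[
\sigma_{12}=1+q_{12}+\varepsilon u_{12},\qquad q_{12}=\phi^1\cdot\phi^2/N .
\]
Put $r=G\phi+b+y(\mathfrak a)$, where the $y_\mu$ are independent centred Gaussian fields with covariance $\varepsilon uN/P$. The $r_\mu$ are then independent Gaussian fields with covariance $\sigma N/P$. The Gibbs weight is
\[
v_{\mathfrak a}\exp\Big[-\frac\beta2|r|^2-\beta\sum_iU(\phi_i)+x_0N^{-1/8}|\phi|^2+N^{3/8}\sum_{j\ge1}2^{-j}x_jh_j\Big]d\phi ,
\]
where $x_j\in[1,2]$ and the $h_j$ are independent centred Gaussian fields with covariance $(\sigma/3)^j$.

\paragraph{Known facts.}
We use three standard results; see Chapters 1--4 of Ref.~\cite{pan}, and Ref.~\cite{cm} for the perturbation in the presence of a cascade and of a variable self-overlap.

\begin{enumerate}
\item[(a)] If $\E|\log Z-\E\log Z|=O(\sqrt N)$, the $x_j$ can be chosen, depending on $N$, so that along a subsequence $\sigma_{11}$ tends to a constant $\bar\sigma$ and the overlap array tends to one that obeys the Ghirlanda-Guerra identities. The limit array is ultrametric. It is the Ruelle array determined by the law of $\sigma_{12}$.

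\item[(b)] Reweighting the leaves of a cascade by a function of independent variables attached to the nodes above them, identically distributed at each level, does not change the averaged law of $u_{12}$ \cite{bs}. This applies to the Gibbs measure above.

\item[(c)] In the situation of (a), let $z_1,z_2$ be new, conditionally independent, centred Gaussian fields with covariance $\theta(\sigma)+o(1)$, where $\theta\ge0$ is continuous and strictly increasing. Reweight by $e^{\beta\Psi(z_1)+\beta\Psi(z_2)}$, where $\Psi$ is given by Eq.~(\ref{Psi}) or is $-x^2/2$. Then the limit law of the overlap array is unchanged. Given $\sigma_{12}$, the pairs $(z_1^1,z_1^2)$ and $(z_2^1,z_2^2)$ are asymptotically independent. Each is distributed as the endpoints of two copies of the diffusion (\ref{pde}) which agree up to time $\theta(\sigma_{12})$ and evolve independently afterwards. Here the final time is $\theta(\bar\sigma)$, and $\zeta$ is the law of $\theta(\sigma_{12})$.
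\end{enumerate}

For finite cascades (c) is the Bolthausen-Sznitman invariance, and the general case follows by continuity in the overlap array; the diffusion form appears in Ref.~\cite{aj}. The weights in (c) are uniformly integrable in both of our applications. In the first they are bounded. In the second the fields have variance $|r|^2/P$, and $\la e^{K|r|^2/P}\ra$ is bounded w.h.p., because of the factor $e^{-\beta|r|^2/2}$ and because $\log Z\ge-O(N)$.

We apply (a) to the system with two agents and two patterns removed. The patterns contribute $O(N)$ to $\Var\log Z$, as in Lemma \ref{univ}, and the fields $h_j$ contribute $O(N^{3/4})$. The contribution of the cascade is bounded in terms of its parameters \cite[Chapter 3]{pan}, so it is $O(N)$ if the number of levels grows slowly enough.

\paragraph{Restoring two patterns.}
Apply (c) with covariance $\sigma/\alpha$ and $\Psi=-x^2/2$. Call the corresponding order parameter $\tilde\gamma$. Up to a function of time, the solution of Eq.~(\ref{pde}) is $-\Lambda x^2/2$, where
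\[
\dot\Lambda=\tilde\gamma\Lambda^2,\qquad\Lambda(\bar\sigma/\alpha)=1 .
\]
In particular $\Lambda\ge(1+3\beta/\alpha)^{-1}$. Since $d(\Lambda X)=\Lambda\,dB$, the conditional mean of $r_\mu^1r_\mu^2$ tends to $\theta(\sigma_{12})$, where
\[
\theta(\sigma)=\int_0^{\sigma/\alpha}\Lambda^2 .
\]
The patterns are exchangeable, the two restored ones are conditionally independent in the limit, and Eq.~(\ref{mom}) bounds all moments. Expanding the square therefore gives
\[
\E\big\la\big(r^1\cdot r^2/P-\theta(\sigma_{12})\big)^2\big\ra\to0 .
\]
In the same way $|r|^2/P\to T:=\theta(\bar\sigma)$.

Let $\zeta$ be the limit law of $t_{12}=\theta(\sigma_{12})$. In the variable $t=\theta(\sigma)$, the equation for $\Lambda$ reads $d\Lambda/dt=\gamma(t)$. Hence $\Lambda=\ell(t)$ and
\begin{equation}\label{inv}
\sigma=\alpha\int_0^{\theta(\sigma)}\ell^{-2}.
\end{equation}

\paragraph{Restoring two agents.}
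Let $G_1,G_2$ be their columns. Restoring them adds to the energy
\[
\sum_{i=1,2}\big[\phi_i\,G_i\cdot r+\phi_i^2/2+U(\phi_i)\big]+o(1).
\]
It changes the $x_0$ term by $O(N^{-1/8})$ and the covariance of the Gaussian perturbation by $O(N^{-1/4})$. By Gaussian interpolation, these changes do not affect limits of bounded replica averages.

The fields $-G_i\cdot r$ have covariance $r^1\cdot r^2/P$, so (c) applies with $\Psi$ from Eq.~(\ref{Psi}). Each spin has limit law $\rho$, and the conditional mean of $\phi_i^1\phi_i^2$ tends to $\Gamma(t_{12})$. Expanding the square as before, now using exchangeability of the agents, we get $q_{12}=\Gamma(t_{12})$ and $q_{11}=Q$ in the limit. With Eq.~(\ref{inv}),
\begin{equation}\label{De}
D(t_{12})=\varepsilon u_{12}\quad\text{a.s.},\qquad1+Q+\varepsilon=\alpha\int_0^T\ell^{-2}.
\end{equation}

\paragraph{Stability.}
By (b), $u_{12}$ is uniform. Eq.~(\ref{De}) then shows that $\zeta$ has no atoms, so its support has no isolated points.

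The function $D$ is non-decreasing on this support. Indeed, take two of its points $t<t'$. By the Ghirlanda-Guerra identities, with positive probability $t_{12}$ is close to $t$ while $t_{23}$ is close to $t'$. Ultrametricity gives $t_{13}=t_{12}$, hence $u_{13}=u_{12}$. Since $u$ is ultrametric too, $u_{23}\ge u_{12}$. By continuity, $D(t')\ge D(t)$.

It follows that $dD/dt\ge0$ on the support. By Eq.~(\ref{ito}), this is $\E\chi_t^2\le\alpha/\ell(t)^2$.

\paragraph{Removing the cascade.}
Let $\varepsilon\to0$ along a sequence for which $T$ and $\zeta$ converge. At fixed $\beta$, both $T$ and $\ell$ stay bounded away from zero. The solution of Eq.~(\ref{pde}) and its $x$-derivatives depend continuously on $\gamma\in L^1$. Also, each point of the limit support is a limit of support points. In the limit we therefore have $1+Q=\alpha\int_0^T\ell^{-2}$, together with the first and third relations in Eq.~(\ref{sc}).

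For the second relation, note that $D(T)=Q-\Gamma(T)=\E\chi_T/\beta$. By Eq.~(\ref{ito}),
\[
\frac d{dt}\Big(\E\chi_t-\frac\alpha{\ell(t)}\Big)=\gamma\,\frac{dD}{dt}.
\]
Integrate from $t\in\supp\zeta$ to $T$. Since $D$ vanishes on the support, integration by parts turns the right side into $\beta D(T)=\E\chi_T$. This leaves $\E\chi_t=\alpha/\ell(t)-\alpha$.

\paragraph{The energy.}
The leaves with $|y(\mathfrak a)|^2>\sqrt\varepsilon N$ have expected total weight at most $e^{-cN/\sqrt\varepsilon}$. For small $\varepsilon$ their Gibbs mass is negligible. On the other leaves, $y$ changes the energy by $O(\varepsilon^{1/4}N)$. By Jensen's and Markov's inequalities, the perturbation changes the logarithm of a restricted partition function by $o(N)$.

The volume estimate in Lemma \ref{univ} now shows that w.h.p.\ a Gibbs sample has energy per agent at most
\[
e(U)+K\log\beta/\beta+O(\varepsilon^{1/4})+o(1).
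\]
Like every configuration, it also obeys Eq.~(\ref{apriori}) and the lower bound $e(\tilde U)$, up to $o(1)$. Its value of $Q$ concentrates, its value of $|G\phi+b|^2/P$ is $T+O(\varepsilon^{1/4})+o(1)$, and its mean empirical law tends to $\rho$. Average these inequalities, use the concavity of $\mathcal M$, and let $\varepsilon\to0$. This gives Eqs.~(\ref{apriori}) and (\ref{en}). \qed

\section{Two variance inequalities}\label{avar}

Write $\phi=\cl(h)$, and let $I$ be the indicator of $|h|<1$. Then
\[
-s\,(\log\nu_x)'=h-x-k\phi,\qquad-s\,(\log\nu_x)''=1-kI .
\]
In this appendix $c$ and $K$ are absolute constants.

\subsection{Proof of Lemma \ref{LA}}

Replace $\psi_1$ by $\psi_{1+2k}$ in Eq.~(\ref{nu}). This changes the exponent by a function with oscillation at most $k^2/s$, and makes its second derivative at most $-1/(2s)$. By the Holley-Stroock perturbation bound, $\nu_x$ has Poincar\'e constant at most $2se^{k^2/s}$. Applied to $\phi$, this gives the first claim.

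Suppose $k\le1$. Then $\nu_x$ is log-concave, so its Poincar\'e constant is at most $12\Var h$ \cite{bob}. Differentiating $\E h=x+k\E\phi$ in $x$ gives $\Var h=s(1+kC)$. Hence
\[
V\le12p(1+C)\le(12+36/\epsilon)\,p+\epsilon C^2 .
\]

It remains to treat $k>1$ and $k^2/s\ge M$, where $M\ge1$ will depend on $\epsilon$; smaller values of $k^2/s$ are covered by the first claim. By symmetry take $x\ge0$. Put $R(x)=\nu_x(h<-1/2)$. We first show that
\begin{equation}\label{pt}
V\le K_\epsilon\,p+\frac\epsilon2C^2+\frac{4R}s .
\end{equation}
We have
\[
sV\le\E(1-\phi)^2\le4R+\int_0^{3/2}y^2\nu_x(1-y)\,dy .
\]
With $B=(x+k-1)/s$,
\[
e^{-By}\le\frac{\nu_x(1-y)}{\nu_x(1)}\le e^{-By/4}\quad\Big(0\le y\le\frac32\Big),\qquad
\frac{\nu_x(1+y)}{\nu_x(1)}=e^{By-y^2/2s}\quad(y\ge0).
\]
There are three cases.
\begin{itemize}
\item If $s\ge1$, the integral is at most $9p/4\le9sp/4$.
\item If $s<1$ and $B\ge s^{-1/2}$, then $p\ge\nu_x(1)/(2B)$. The integral is at most $128\,\nu_x(1)/B^3\le256\,sp$.
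\item If $s<1$ and $B<s^{-1/2}$, then $1-p\le2\nu_x(h>1)\le K\sqrt s\,\nu_x(1)$, while $p\ge\sqrt s\,\nu_x(1)/e$. So $p\ge c$, and $V\le C\le p/(2c\epsilon)+\epsilon C^2/2$.
\end{itemize}
This proves Eq.~(\ref{pt}).

To bound its last term, write
\[
Z(x)R(x)=\E\big[e^{k\psi_1(x+\sqrt sg)/s}\,;\ x+\sqrt sg<-1/2\big].
\]
Since $\psi_1'\le-1/2$ to the left of $-1/2$, the function $Z(x)R(x)e^{kx/2s}$ is non-increasing. So is $w$. Summing over intervals of length $s/k$ gives
\[
\E R(|Y|)\le\frac{\Prob(|Y|\le s/k)}{1-e^{-1/2}}\le3\,\Prob(|Y|\le s/k).
\]

For $|x|\le s/k$, the measure $\nu_x$ is $\nu_0$ tilted by $e^{\theta h}$, with $|\theta|\le1/k$. The density $\nu_0$ is even and non-decreasing on $[0,k]$. Beyond $k$ it is a Gaussian centred at $k$ with variance $s\le k^2$. Therefore $\nu_0(h>1/2)\ge1/4$ and $\E_{\nu_0}e^{|h|/k}\le K$. By the Cauchy-Schwarz inequality, $\nu_x(E)\ge\nu_0(E)^2/K^2$ for every set $E$.

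Taking $E=\{h>1/2\}$ and $E=\{h<-1/2\}$ gives $sV\ge c$ for these $x$. Hence $C^2\ge k^2V^2\ge c^2M/s$ there, and
\[
\frac4s\,\E R(|Y|)\le\frac{12}{c^2M}\,\E C(Y)^2 .
\]
Choose $M\ge24/(c^2\epsilon)$ and average Eq.~(\ref{pt}). \qed

\subsection{Proof of Lemma \ref{LB}}

For $k=0$ and $\lambda=1$ this is a known Gaussian variance bound, of the type studied in Ref.~\cite{hk}. We use the extra room that comes from $\phi'$ being an indicator.

Fix $x$, write $\nu=\nu_x$, and put $\Delta=V-pC$. Since
\[
p+\lambda^2C^2-2\lambda V=(\lambda C-p)^2+p(1-p)-2\lambda\Delta ,
\]
it is enough to show $\Delta\le p(1-p)/2$. We may assume $\Delta>0$. Define
\[
S(h)=\frac1{s\,\nu(h)}\int_h^\infty(\phi-\E\phi)\,d\nu\ \ge0 .
\]
Integration by parts gives $\Cov(\phi,\varphi)=s\,\E[S\varphi']$ for Lipschitz $\varphi$. Taking $\varphi=\phi$ and $\varphi=h$, we find
\[
V=\E[IS],\qquad C=\E S,\qquad\Delta=\Cov(I,S).
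\]
In particular $V\le C$. So $C=p+kV\le1+kC$, and $1+kC\le1/(1-k)$.

Differentiating $-sS'+(h-x-k\phi)S=\phi-\E\phi$ gives
\[
-s\,(\nu S')'/\nu+S=I(1+kS).
\]
Multiply by $S-C$ and integrate against $\nu$. There are no boundary terms, because $S$ is bounded and $\nu$ has Gaussian tails. We obtain
\[
s\,\E S'^2+\Var S=(1+kC)\Delta+k\,\E[I(S-C)^2],
\]
and hence
\begin{equation}\label{energy}
s\,\E S'^2+(1-k)\Var S\le\frac\Delta{1-k}.
\end{equation}

We bound both terms on the left from below. The Cauchy-Schwarz inequality gives $\Delta^2\le p(1-p)\Var S$. For the other term, $\nu$ is the image of the standard Gaussian law under a $\sqrt{s/(1-k)}$-Lipschitz map \cite{caf}. Pull $I$ and $S$ back by this map, and let $I_j$ be the coefficients of $I$ in the orthonormal Hermite basis. Then
\[
\Delta^2\le\Big(\sum_{j\ge1}\frac{I_j^2}j\Big)\frac{s\,\E S'^2}{1-k},\qquad
\sum_{j\ge1}\frac{I_j^2}j\le\frac{p(1-p)+I_1^2}2 .
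\]
Define $y$ by $\Prob(g>y)=p$. A half-line maximizes $|I_1|$, so $I_1^2\le e^{-y^2}/(2\pi)$. Comparing a square with the disc around it gives
\[
4p(1-p)=1-\Prob(|g|<|y|)^2\ge e^{-y^2}.
\]
Thus $\sum_jI_j^2/j\le\vartheta\,p(1-p)$, with $\vartheta=\frac12+\frac1\pi<0.82$. Inserting both bounds in Eq.~(\ref{energy}) yields
\[
\Delta\le\frac{p(1-p)}{(1-k)^2(1+1/\vartheta)} .
\]
For $k\le1/20$ the denominator is at least $0.9025\times2.219>2$. \qed

\begin{thebibliography}{99}
\bibitem{cz} D. Challet and Y.-C. Zhang, Physica A \textbf{246} (1997) 407.
\bibitem{cmz} D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. \textbf{84} (2000) 1824.
\bibitem{mcz} M. Marsili, D. Challet and R. Zecchina, Physica A \textbf{280} (2000) 522.
\bibitem{dm} A. De Martino and M. Marsili, \emph{Replica symmetry breaking in the minority game}, J. Phys. A \textbf{34} (2001) 2525, cond-mat/0007397.
\bibitem{hd} J. A. F. Heimel and A. De Martino, \emph{Broken ergodicity and memory in the minority game}, cond-mat/0108066.
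\bibitem{vil} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, \emph{Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula}, arXiv:2502.20003.
\bibitem{cm} H.-B. Chen and J.-C. Mourrat, \emph{On the free energy of vector spin glasses with non-convex interactions}, arXiv:2311.08980.
\bibitem{hop} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.
\bibitem{perc} OpenAI, \emph{The free energy of the Ising random perceptron}, preprint (2026), github.com/openai/math.
\bibitem{mw} M. M\"uller and M. Wyart, \emph{Marginal stability in structural, spin and electron glasses}, arXiv:1406.7669.
\bibitem{fu} G. Folena and P. Urbani, \emph{Marginal stability of soft anharmonic mean field spin glasses}, arXiv:2106.16221.
\bibitem{sellke} M. Sellke, \emph{On marginal stability in low temperature spherical spin glasses}, arXiv:2409.15728.
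\bibitem{lop} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington-Kirkpatrick model}, arXiv:2607.11756.
\bibitem{gz} A. Guionnet and O. Zeitouni, Electron. Commun. Probab. \textbf{5} (2000) 119.
\bibitem{gordon} Y. Gordon, Israel J. Math. \textbf{50} (1985) 265.
\bibitem{toh} C. Thrampoulidis, S. Oymak and B. Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, Proceedings of COLT (2015).
\bibitem{ac2} A. Auffinger and W.-K. Chen, \emph{The Parisi formula has a unique minimizer}, Commun. Math. Phys. \textbf{335} (2015) 1429.
\bibitem{ver} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, arXiv:1011.3027.
\bibitem{ac1} A. Auffinger and W.-K. Chen, \emph{On properties of Parisi measures}, Probab. Theory Relat. Fields \textbf{161} (2015) 817.
\bibitem{pan} D. Panchenko, \emph{The Sherrington-Kirkpatrick Model} (Springer, 2013).
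\bibitem{bs} E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. \textbf{197} (1998) 247.
\bibitem{aj} A. Auffinger and A. Jagannath, \emph{On spin distributions for generic $p$-spin models}, J. Stat. Phys. \textbf{174} (2019) 316.
\bibitem{bob} S. G. Bobkov, Ann. Probab. \textbf{27} (1999) 1903.
\bibitem{hk} C. Houdr\'e and A. Kagan, J. Theoret. Probab. \textbf{8} (1995) 23.
\bibitem{caf} L. A. Caffarelli, Commun. Math. Phys. \textbf{214} (2000) 547.
\end{thebibliography}

\end{document}
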